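# On the Price of Dropping the Independence Assumption in Neurosymbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A perception model with independent outputs minimises the semantic loss only by committing to an implicant of the constraint. This has motivated a search for models that stay uncertain and remain as easy to reason with. We show that, for constraints of bounded width, no model of any architecture does much better than a mixture of independent distributions. Our only tractability requirement is that the model can answer read-once queries, which independent models do in linear time. Under the non-uniform gap exponential time hypothesis, every minimum of the semantic loss on $n$ symbols with a reasoner of size $T$ is supported on $(nT)^{O(\log^2 n)}$ implicants. Its entropy therefore exceeds that of the best independent minimum by only $O(\log^2 n\,\log nT)$ bits. A second theorem treats inexact minima, approximate inference and models conditioned on the constraint: an entropy gain linear in $n$ forces exponential inference cost. Both results follow from unconditional reductions that embed satisfiability in every sufficiently uncertain model.

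## 1 Introduction

In probabilistic neurosymbolic learning, a neural network predicts a distribution over symbols, and a reasoner computes the probability that the symbols satisfy a constraint. Most systems take the symbols to be independent given the input. This makes perception and reasoning modular, since the same prediction can be combined with any constraint that the reasoner can compile.

Van Krieken et al. (2024) identified what this costs. An independent distribution has zero semantic loss exactly when its support lies in one implicant of the constraint, so it discards possible worlds without evidence. They proposed moving to more expressive models, and left open the trade-off between expressivity and tractability. An extension of their running example shows the difficulty.

**Example 1.1.** A scene contains $N$ traffic lights, each with a red lamp $r_j$ and a green lamp $g_j$. The constraint $\bigwedge_j(\neg r_j\vee\neg g_j)$ has $3^N$ possible worlds. An independent minimum declares one lamp of each light to be off, so it has at most $N$ bits of entropy. The obvious repair is a uniform three-way choice for each light, which gives about $1.58N$ bits. But $r_j$ and $g_j$ now act as a variable and its negation. A new rule that mentions each lamp only once can then encode an NP-hard problem.

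Could a cleverer model avoid this? It might use negative mixture weights, determinants, or an inference algorithm not yet invented, and it might settle for $1.01N$ bits. Hardness results for particular model classes do not answer this question.

We answer it for every distribution and every constraint of bounded width. Unless a model that satisfies the constraint is concentrated on few implicants, its answers to very simple queries solve large instances of 3-SAT. In Example 1.1, under the hypothesis stated in Section 2, a minimum with polynomial inference cost has at most $N+O(\log^3N)$ bits, and $1.01N$ bits cost $2^{\Omega(N)}$. Thus the bias towards determinism extends to all models that share the modularity of independent ones.

## 2 Background and Notation

**Worlds and constraints.** A *world* is a vector $w\in\Sigma^n$, where $n\ge2$ and $|\Sigma|=\kappa\ge2$. This covers categorical symbols as well as boolean ones.

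A *literal* is a condition $w_i\ne a$. A *clause* is a disjunction of literals on distinct variables. A constraint $\varphi$ has *width* $d$ if it is a conjunction of clauses with at most $d$ literals each. Any conjunction of rules that each involve at most $d$ symbols has this form. We take $d\ge2$ and write $\mathcal W_\varphi$ for the set of *possible worlds*, those that satisfy $\varphi$.

**Models.** We fix the input of the network, so a *model* is an arbitrary distribution $p$ on $\Sigma^n$. Its *semantic loss* is $\mathcal L_\varphi(p)=-\log p(\varphi)$ (Xu et al., 2018). We call $p$ a *minimum* if $p(\varphi)=1$. Logarithms and entropies are in base 2.

**Implicants.** A *box* is a set $A_1\times\dots\times A_n\subseteq\Sigma^n$. An *implicant* is a box contained in $\mathcal W_\varphi$. For $E\subseteq\mathcal W_\varphi$, let $\operatorname{cov}_\varphi(E)$ be the least number of implicants that cover $E$. Supports of independent distributions are boxes, so the largest entropy of an independent minimum is

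$$H^\perp(\varphi)=\max\{\log|\rho|:\rho\text{ is an implicant of }\varphi\}.$$

For boolean symbols, this is the dimension of the cubical set of minima studied by van Krieken et al. (2024).

**Example 2.1 (Multi-digit MNIST Addition).** Two $N$-digit numbers sum to $99\ldots9$ exactly when their digits sum to 9 in every position. This constraint has width 2 and $10^N$ possible worlds. Every implicant is a single world, so $H^\perp=0$.

**Queries and reasoners.** A *term* is a possibly empty conjunction of conditions $w_i=a$ on distinct variables.

**Definition 2.2 (Query).** A *query* is a formula $\psi=\rho\wedge\bigwedge_i\bigvee_j\tau_{ij}$, where the *evidence* $\rho$ is a box and the terms $\tau_{ij}$ have pairwise disjoint sets of variables.

An independent model answers a query in linear time:

$$p(\psi)=p(\rho)\prod_i\Big(1-\prod_j\big(1-p(\tau_{ij}\mid\rho)\big)\Big).$$

A *reasoner* for $p$ is a boolean circuit whose input is a query. It may depend on $p$ in any way. Up to polynomial overhead, this includes every algorithm whose running time and precomputed data are bounded by the circuit size, however long the precomputation takes.

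We write $Z(p)$ for the size of the smallest reasoner that decides whether $p(\psi)>0$. Exact inference and multiplicative approximation both decide this.

**The hardness assumption.** Fix $\eta\in(0,1)$. An instance of $\mathrm{Gap}(k)$ is a boolean 3-CNF with $k$ clauses. The task is to distinguish satisfiable instances from *far* instances, in which every assignment violates at least $\eta k$ clauses.

**Hypothesis 2.3.** There are $\eta,c>0$ such that, for all large $k$, every circuit for $\mathrm{Gap}(k)$ has size at least $2^{ck}$.

This is the non-uniform, almost-everywhere form of the gap exponential time hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). Our two main theorems, 4.2 and 4.4, do not use it. Their corollaries do.

## 3 The issues with dropping the independence assumption

We first state the consequences informally, assuming Hypothesis 2.3 and fixing $d$ and $\kappa$.

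### 3.1 Tractable minima are covered by few implicants

Suppose that we want a minimum that keeps every world of a set $E$ possible. For instance, $E$ could contain all explanations consistent with the data. A mixture of $\operatorname{cov}_\varphi(E)$ independent distributions achieves this. For $E=\mathcal W_\varphi$, van Krieken et al. (2024) showed that no smaller mixture does. We show that the same number governs all other models.

**Theorem 3.1 (Implicants determine tractable minima, informal).** *Some minimum keeps $E$ possible at quasi-polynomial inference cost if and only if a mixture of quasi-polynomially many independent minima does.*

In particular, a tractable minimum can keep all possible worlds only if the constraint has a quasi-polynomial disjunctive normal form. In Example 2.1, a minimum with polynomial inference cost keeps at most $2^{O(\log^3N)}$ of the $10^N$ explanations.

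### 3.2 Approximation and conditioning do not remove the bias

There are three natural objections to Theorem 3.1. Trained networks have full support and never reach zero loss. Practical reasoners approximate. Finally, one can condition the model on the constraint and read the uncertainty from the posterior. The second result allows all three.

**Theorem 3.2 (Robustness, informal).** *Suppose that the losses of queries under $p$ can be estimated to within $o(n)$ at cost $2^{o(n)}$. If $\mathcal L_\varphi(p)=o(n)$, then the posterior $p(\cdot\mid\varphi)$ has entropy at most $H^\perp(\varphi)+o(n)$.*

In Example 1.1, the uniform distribution on all worlds is tractable and has the ideal posterior, but its loss is linear in $N$. Once training makes the loss sublinear, the model must give up either its tractability or its linear advantage in entropy.

## 4 Characterising tractable minima of the semantic loss

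Section 4.1 describes the reduction shared by both theorems. Section 4.2 treats exact minima, and Section 4.3 treats arbitrary models. We sketch the two main proofs here and give them in full in the appendices.

### 4.1 Embedding satisfiability in a model

**Definition 4.1 (Embedding).** A model $p$ *embeds* $\mathrm{Gap}(k)$ with *margin* $\lambda\in(0,\infty]$ if there are a real number $t$ and a map $F\mapsto\psi_F$ from instances to queries such that:

1. the map is computed by a circuit of size $(\kappa n)^{O(1)}$, with an absolute exponent;
2. $\mathcal L_{\psi_F}(p)\le t$ if $F$ is satisfiable;
3. $\mathcal L_{\psi_F}(p)\ge t+\lambda$ if $F$ is far.

The model is the same for all $F$. A reasoner that estimates losses with error below $\lambda/2$ therefore solves $\mathrm{Gap}(k)$. For $\lambda=\infty$, deciding whether $p(\psi)>0$ is enough.

All our embeddings have one shape. An instance $F$ has $3k$ literal *occurrences*, numbered $o=1,\dots,3k$. Before seeing $F$, we choose a box $\rho$ and $9k$ terms $\mathsf{true}_o,\mathsf{false}_o,\mathsf{sel}_o$ on pairwise disjoint sets of variables.

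For a variable $y$ of $F$ and a value $b\in\{0,1\}$, let $\tau_{y,b}$ be the following conjunction over the occurrences $o$ of $y$. It includes $\mathsf{true}_o$ if $y=b$ makes $o$ true, and $\mathsf{false}_o$ otherwise. Set

$$\psi_F=\rho\ \wedge\ \bigwedge_y(\tau_{y,0}\vee\tau_{y,1})\ \wedge\bigwedge_{\text{clauses }C\text{ of }F}\ \bigvee_{o\in C}\mathsf{sel}_o.\tag{1}$$

Each chosen term appears once, so $\psi_F$ is a query. For $k\le n$, hard-wiring the terms gives a circuit of the required size.

A *certificate* $\omega$ consists of an assignment to the variables of $F$ and one selected occurrence in each clause. Expanding (1) gives $\psi_F=\bigvee_\omega\psi_\omega$, where

$$\psi_\omega=\rho\wedge\bigwedge_{o\text{ true}}\mathsf{true}_o\wedge\bigwedge_{o\text{ false}}\mathsf{false}_o\wedge\bigwedge_{o\text{ selected}}\mathsf{sel}_o.\tag{2}$$

There are at most $2^{3k}3^k<2^{5k}$ certificates. Let $e(\omega)$ count the occurrences that are both selected and false. If $F$ is satisfiable, some certificate has $e(\omega)=0$. If $F$ is far, every certificate has $e(\omega)\ge\eta k$. It remains to find terms on which the given model penalises $e(\omega)$.

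### 4.2 When is an exact minimum tractable?

**Theorem 4.2 (Exact minima).** *Let $\varphi$ have width $d$, let $p(\varphi)=1$, and let $k\ge1$ be an integer. At least one of the following holds:*

1. *$p$ embeds $\mathrm{Gap}(k)$ with margin $\infty$;*
2. *$\log\operatorname{cov}_\varphi(\operatorname{supp}p)\le Ck\log^2(\kappa n)$, where $C=(d/\eta)^{O(\log d)}$.*

*Proof sketch.* If the support needs many implicants, there is a large set of clauses in which any choice of one literal per clause can be falsified. A whole clause can never be falsified. We repeatedly double the number of literals falsified per clause and stop where this freedom breaks down. At that scale, we obtain pairs of terms such that any choice of one term per pair is possible, but taking both terms from many pairs is impossible. These become $\mathsf{false}_o$ and $\mathsf{sel}_o$. See Appendix A.

**Corollary 4.3 (Mixtures are nearly optimal).** *Assume Hypothesis 2.3, and fix $d$ and $\kappa$. Every minimum $p$ of a constraint $\varphi$ of width $d$ satisfies*

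$$\operatorname{cov}_\varphi(\operatorname{supp}p)\le\big(nZ(p)\big)^{O(\log^2n)},\qquad H(p)\le H^\perp(\varphi)+O\big(\log^2n\cdot\log(nZ(p))\big).$$

*Conversely, every nonempty $E\subseteq\mathcal W_\varphi$ lies in the support of a mixture $p$ of independent minima with $Z(p)\le n^{O(1)}\operatorname{cov}_\varphi(E)$.*

*Proof.* The first alternative of Theorem 4.2 gives a circuit of size $Z(p)+n^{O(1)}$ for $\mathrm{Gap}(k)$. The hypothesis excludes this for some $k=O(\log(nZ(p)))$, so the second alternative holds for that $k$. The entropy bound follows because each implicant has at most $2^{H^\perp(\varphi)}$ worlds. For the converse, mix the uniform distributions on the implicants of a smallest cover, and test each component separately. ∎

### 4.3 Inexact minima and conditioned distributions

A model with full support never assigns probability zero to a satisfiable query. The next theorem therefore has to use the sizes of the probabilities.

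**Theorem 4.4 (Arbitrary models).** *For all $d$, $\kappa$ and $\varepsilon\in(0,\frac12]$, there is $\gamma\ge\eta^3(\varepsilon/\kappa)^{O(d)}$ with the following property. Let $n\ge1/\gamma$ and $k=\lceil\gamma n\rceil$. Every model $p$ on $\Sigma^n$ satisfies at least one of the following:*

1. *$p$ embeds $\mathrm{Gap}(k)$ with margin $k$;*
2. *for every constraint $\varphi$ of width $d$, at most $2^{\varepsilon n}$ implicants cover all of $\mathcal W_\varphi$ except a set of $p$-probability at most $2^{-\gamma n}$.*

*Proof sketch.* We search for an implicant of large probability. Given many disjoint clauses, fixing the variables of a few of them makes a random sample of the others nearly independent. If most clauses then have a nearly certain literal, we can decide those literals cheaply and continue. Otherwise, many clauses have correlated variables. We then copy all the terms of (1) from one typical world, with $\mathsf{true}_o$ and $\mathsf{sel}_o$ on correlated variables. The loss of a certificate becomes almost an increasing affine function of $e(\omega)$. A change of measure shows that the probability on impossible worlds cannot hide this dependence. See Appendix B.

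**Corollary 4.5 (Entropy of tractable models).** *Assume Hypothesis 2.3, and fix $d$ and $\kappa$. Let $p_n$ be models with reasoners of size $2^{o(n)}$ that estimate every $\mathcal L_\psi(p_n)$ to within $o(n)$. Let $\varphi_n$ have width $d$.*

1. *If $\mathcal L_{\varphi_n}(p_n)=o(n)$, then $H(p_n(\cdot\mid\varphi_n))\le H^\perp(\varphi_n)+o(n)$.*
2. *If, with probability $1-o(1)$, a sample of $p_n$ is within Hamming distance $o(n)$ of $\mathcal W_{\varphi_n}$, then $H(p_n)\le H^\perp(\varphi_n)+o(n)$.*

*Proof.* Fix $\varepsilon$. For large $n$, the hypothesis excludes the first alternative of Theorem 4.4.

For part 1, the uncovered posterior probability is at most $2^{-\gamma n+o(n)}$. For part 2, identify $\Sigma$ with $\mathbb Z_\kappa$. Apply the second alternative to each of the $2^{o(n)}$ translates of $\varphi_n$ by vectors in the given Hamming ball. Translation preserves width and $H^\perp$, and the exceptional sets have total probability at most $2^{-\gamma n+o(n)}$.

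In both cases, the distribution gives probability $1-o(1)$ to a set of at most $2^{H^\perp(\varphi_n)+\varepsilon n+o(n)}$ worlds. Its entropy is thus at most $H^\perp(\varphi_n)+\varepsilon n+o(n)$. Since $\varepsilon$ was arbitrary, the claims follow. ∎

Qualitative versions need a weaker assumption. For small $\eta$, the gap problem is NP-hard (Arora et al., 1998). Consider minima with polynomial-size reasoners and entropy at least $H^\perp+n^\alpha$, for a fixed $\alpha>0$ and all large $n$. By Theorem 4.2, their existence would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 5 How sharp are the bounds?

We give three boolean examples. The first two use the fact that a query can be evaluated under product weights from any commutative ring in $O(n)$ ring operations. To do so, set the weights excluded by the evidence to zero. The weight of a disjunction is then the total weight of its variables minus the product of the weights with which its terms fail.

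**A polynomial cover is impossible.** Take $g$ groups of $2^g$ variables, so $n=g2^g$. Require that no two variables of a group are both true, which has width 2. Let $p$ be uniform on the worlds with exactly one true variable per group. An implicant contains at most one such world, so the cover number is $2^{g^2}=n^{\Theta(\log n)}$.

Nevertheless, exact inference takes polynomial time. Give a true variable of group $j$ the weight $t_j$ in $\mathbb Z[t_1,\dots,t_g]/(t_1^2,\dots,t_g^2)$, give false variables weight 1, and extract the coefficient of $t_1\cdots t_g$. The exponent $O(\log^2n)$ in Corollary 4.3 therefore cannot be replaced by $o(\log n)$.

**Some restriction on width is needed.** The uniform distribution on worlds of even parity is tractable, using the ring $\mathbb Z[t]/(t^2-1)$. It has $n-1$ bits of entropy, while the parity constraint has $H^\perp=0$.

**Inexact minima need larger covers.** In Example 1.1, switch each lamp on independently with probability $\theta=o(1)$. The loss is $O(\theta^2N)=o(N)$, and every implicant has posterior probability at most $(1+\theta)^{-N}$. Since $\theta$ may tend to zero arbitrarily slowly, sublinear loss guarantees no better bound than $2^{o(n)}$ implicants, even for independent models.

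## 6 Related work

Van Krieken et al. (2024) characterised the minima of independent models and studied their mixtures. Faronius and Zuidberg Dos Martires (2025) questioned the practical relevance of the resulting bias. Van Krieken et al. (2025a) then showed that independence limits awareness of reasoning shortcuts. More expressive proposals include constrained circuits (Ahmed et al., 2022), ensembles (Marconato et al., 2024) and diffusion models (van Krieken et al., 2025b). These works analyse particular model classes, whereas our results make no assumption on the representation.

Vergari et al. (2021) showed that multiplying incompatible circuits is hard in the worst case. They also noted that mixtures of independent distributions are compatible with every smooth and decomposable circuit. Corollary 4.3 is a converse for the supports of minima, valid for all inference algorithms. Leland and Choi (2025) proved that finding a tractable approximation of a worst-case target is NP-hard. Our results apply to every constraint of bounded width, including trivially compilable ones.

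Chandrasekaran et al. (2008) and Kwisthout et al. (2010) gave conditional proofs that small treewidth is necessary for inference in graphical models. They fix the graph and let the reduction choose the potentials. Our reductions cannot choose any parameter of the distribution.

Several ingredients come from earlier work:

- Finding a shattered set and embedding a hard problem in it non-uniformly is a method from mechanism design (Papadimitriou et al., 2008; Daniely et al., 2015).
- Formula (1) follows the classical hardness of read-twice satisfiability (Hunt and Stearns, 1990).
- Lemma A.1 adapts the disambiguation argument of Alon et al. (2021). For traffic lights, worlds are their partial concepts and prime implicants are total concepts. A version for larger alphabets appears in Hanneke et al. (2026, Lemma 98).
- The conditioning step in Appendix B is the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Austin (2018) uses related conditioning to obtain mixtures of near-product measures.

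## 7 Conclusion

Under Hypothesis 2.3 and for constraints of bounded width, a model cannot combine low semantic loss, substantially more entropy than an independent minimum, and cheap reasoning about new constraints.

The results leave two main ways to use expressive models. One is to tailor the model to a restricted family of constraints, as semantic probabilistic layers do. The other is to estimate probabilities by sampling, which gives additive accuracy but no guarantee on the loss of a rare event. Our theorems exclude neither.

We leave open whether the correct exponent in Corollary 4.3 is $\log n$ or $\log^2n$, and whether a similar bound holds for all CNFs of polynomial size.

## A Proof of Theorem 4.2

Let $C_1,\dots,C_m$ be the distinct clauses of $\varphi$, viewed as sets of literals. Then $m+1\le(\kappa n+1)^d$.

Call a set of literals *falsifiable* if some world of $\operatorname{supp}p$ falsifies all of them. Subsets of falsifiable sets are falsifiable. No clause is falsifiable.

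A set $U$ of worlds *shatters* a set $J$ of clauses if every choice of one literal from each clause of $J$ is falsified by some world of $U$. In particular, $U$ shatters the empty set exactly when $U\ne\emptyset$.

### A.1 Small shattered sets give a small cover

**Lemma A.1.** *If $\operatorname{supp}p$ shatters no set of more than $v$ clauses, then*

$$\operatorname{cov}_\varphi(\operatorname{supp}p)\le(1+md)^{dv\ln(m+1)}.$$

*Proof.* Let $s_j(U)$ count the subsets of $\{C_j,\dots,C_m\}$ that $U$ shatters. List the literals of $C_j$ as $\ell_1,\dots,\ell_d$, with repetitions if necessary. Let $U^\ell$ be the set of worlds in $U$ that falsify $\ell$. We claim that

$$\sum_{a=1}^d s_{j+1}(U^{\ell_a})\le(d-1)\,s_j(U).$$

Consider $J\subseteq\{C_{j+1},\dots,C_m\}$. If between 1 and $d-1$ of the sets $U^{\ell_a}$ shatter $J$, then $U$ shatters $J$. If all $d$ do, then $U$ shatters both $J$ and $J\cup\{C_j\}$. Since $d\le2(d-1)$, summing over $J$ proves the claim.

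We can therefore fix, for each $j$ and $U$, a *default* literal $\ell\in C_j$ with $s_{j+1}(U^\ell)\le(1-1/d)s_j(U)$.

Given $w\in\operatorname{supp}p$, start with $U=\operatorname{supp}p$ and scan $j=1,\dots,m$.

- If $w$ satisfies the default literal $\ell$, output $\ell$.
- Otherwise, output a literal of $C_j$ that $w$ satisfies, record it together with $j$ as a *correction*, and replace $U$ by $U^\ell$.

The conjunction of the outputs is an implicant that contains $w$.

The potential $s_j(U)$ starts at most $(m+1)^v$ and never increases. It stays at least 1, because $w\in U$ throughout. Each correction multiplies it by at most $1-1/d$, so there are at most $dv\ln(m+1)$ corrections. The corrections determine the entire run, and each has at most $md$ possible values. This gives the bound. ∎

### A.2 Removing overlaps between clauses

**Lemma A.2.** *Suppose that $\operatorname{supp}p$ shatters $J$. There are sets of literals $K,P_1,\dots,P_N$ on pairwise disjoint sets of variables, with $N\ge|J|/(4d^2)$ and $1\le|P_j|\le d$, such that:*

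1. *$K$ together with any choice of at most one literal from each $P_j$ is falsifiable;*
2. *no set $K\cup P_j$ is falsifiable.*

*Proof.* Two different literals on the same variable cannot both be false. By shattering, they cannot both occur in $J$. Disjoint sets of literals from $J$ therefore involve disjoint sets of variables.

Let $K$ consist of the literals that occur in at least $2d$ clauses of $J$. Any $t$ of them together meet at least $2t$ clauses. Hence $|K|\le|J|/2$, and Hall's theorem matches the literals of $K$ to distinct clauses that contain them.

For each unmatched clause $C$, form the set $C\setminus K$. Each such set meets at most $d(2d-2)$ of the others. A greedy choice thus gives at least $|J|/(4d^2)$ pairwise disjoint sets, which we call $P_1,\dots,P_N$.

Property 1 follows from shattering, by choosing in each matched clause its matched literal. Property 2 holds because $K\cup P_j$ contains a clause. Together they imply that $P_j\ne\emptyset$. ∎

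### A.3 Finding the scale at which shattering stops

We use the following theorem of Steele (1978) and Karpovsky and Milman (1978). Let $1\le v\le M$. If $\mathcal A\subseteq[a]^M$ does not project onto all of $[a]^v$ on any set of $v$ coordinates, then $|\mathcal A|\le\sum_{t<v}\binom Mt(a-1)^{M-t}$. Equivalently,

$$|\mathcal A|/a^M\le\Pr[\mathrm{Bin}(M,1/a)<v].\tag{3}$$

For $a=1$, this says that $\mathcal A$ is empty.

**Lemma A.3.** *Let $h=\lceil\log d\rceil$ and $b=\lceil24d/\eta\rceil$. If the sets of Lemma A.2 have $N\ge3kb^h$, then $p$ embeds $\mathrm{Gap}(k)$ with margin $\infty$.*

*Proof.* Note that $k\le N\le n$. For each $j$, place the literals of $P_j$ at distinct leaves of a complete binary tree of height $h$. The *part* of a node is the possibly empty set of literals below it.

Call $I\subseteq[N]$ *$i$-shattered* if, for every choice of one node of height $i$ in each tree $j\in I$, the union of $K$ and their parts is falsifiable. By Lemma A.2, $[N]$ is $0$-shattered, and no nonempty set is $h$-shattered.

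Put $N_i=3kb^{h-i}$. Take the largest $i\le h$ for which there is an $i$-shattered set $I$ of size $N_i$. Then $i<h$, and there is no $(i+1)$-shattered set of size $N_{i+1}$. Split $I$ into $3k$ groups $I_o$, each of size $r=b^{h-i}\ge b$.

In each tree $j\in I$, independently choose a uniform node $u_j$ of height $i+1$. There are $a=2^{h-i-1}\le d$ options per tree. Fix a set $O$ of at least $\eta k$ groups, containing $M=r|O|$ trees in total. Call $O$ *bad* if the union of $K$ and the parts of the nodes $u_j$ in these trees is falsifiable.

The choices that make $O$ bad form a family in $[a]^M$. A full projection of this family on $N_{i+1}$ coordinates would give an $(i+1)$-shattered set of that size. So (3) applies with $v=N_{i+1}$. The binomial variable has mean

$$\mu=\frac Ma\ge\frac{\eta kr}{d}\ge\frac{24kr}{b}=8N_{i+1}\ge24k.$$

By the Chernoff bound, $O$ is bad with probability at most $e^{-\mu/8}\le e^{-3k}$. There are at most $2^{3k}$ sets $O$, so we can fix the nodes $u_j$ such that none is bad.

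We now choose the ingredients of (1):

- $\rho$ states that all literals of $K$ are false;
- $\mathsf{false}_o$ states that, for each $j\in I_o$, all literals below the left child of $u_j$ are false;
- $\mathsf{sel}_o$ states the same for the right children;
- $\mathsf{true}_o$ is the empty term.

If $e(\omega)=0$, then (2) asks to falsify $K$ and at most one part of height $i$ from each tree of $I$. Since $I$ is $i$-shattered, $p(\psi_\omega)>0$.

If $e(\omega)\ge\eta k$, let $O$ be the set of selected false occurrences. Then (2) asks to falsify $K$ and the whole part of every $u_j$ in these groups. Since $O$ is not bad, $p(\psi_\omega)=0$.

Thus $p(\psi_F)>0$ for satisfiable $F$, and $p(\psi_F)=0$ for far $F$. ∎

*Proof of Theorem 4.2.* Suppose that the first alternative fails. By Lemmas A.2 and A.3, every shattered set has fewer than $12d^2b^hk$ clauses. Lemma A.1 gives

$$\log\operatorname{cov}_\varphi(\operatorname{supp}p)\le12d^3b^hk\,\ln(m+1)\log(1+md).$$

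The second alternative follows from $m+1\le(\kappa n+1)^d$. ∎

## B Proof of Theorem 4.4

Put $D=d\log\kappa\ge2$. A *block* is a nonempty set of at most $d$ variables, so it has at most $2^D$ assignments. For a distribution $\nu$, a world $x$ and a set $V$ of variables, we write $\nu(x_V)$ for the probability that $w_V=x_V$.

The *total correlation* of disjoint blocks $B_j$, $j\in Q$, with union $B$ is

$$\mathrm{TC}_\nu(Q)=\sum_{j\in Q}H(w_{B_j})-H(w_B)=\mathrm{KL}\Big(\nu_B\,\Big\|\,\bigotimes_{j\in Q}\nu_{B_j}\Big).$$

### B.1 Correlated blocks give an embedding

In the next lemma, the structural assumptions concern only $\nu$. The rest of $p$ is arbitrary.

**Lemma B.1.** *Let $\rho$ be a box with $p(\rho)>0$, and let $\nu$ be a distribution with $p(\cdot\mid\rho)\ge2^{-L}\nu$ pointwise. Let $B_1,\dots,B_{N'}$ be disjoint blocks, each split into two possibly empty sets $B'_j$ and $B''_j$. Let $k,R$ be positive integers with $6kR\le N'$. Suppose that:*

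1. *under $\nu$, the mutual information between $w_{B'_j}$ and $w_{B''_j}$ has average at least $I$ over $j$;*
2. *a uniformly random set $Q$ of $6kR$ blocks has $\mathbb E\,\mathrm{TC}_\nu(Q)\le\Delta$;*
3. *$\eta kRI\ge2\Delta+2L+100kD\sqrt R$.*

*Then $p$ embeds $\mathrm{Gap}(k)$ with margin $k$.*

*Proof.* Write $p'=p(\cdot\mid\rho)$. Draw $x\sim\nu$. Independently, draw uniformly $6k$ disjoint sets $Q_o,Q^*_o\subseteq[N']$ of size $R$, for $o\in[3k]$. Let $Q$ be their union. We use (1) with evidence $\rho$ and the following terms:

- $\mathsf{true}_o$ requires agreement with $x$ on $B'_j$ for all $j\in Q_o$;
- $\mathsf{sel}_o$ requires agreement with $x$ on $B''_j$ for all $j\in Q_o$;
- $\mathsf{false}_o$ requires agreement with $x$ on $B'_j$ for all $j\in Q^*_o$.

**Comparison with a product.** Let $q=\bigotimes_{j\in Q}\nu_{B_j}$ and $B=\bigcup_{j\in Q}B_j$. Let $\mathcal V$ consist of all unions of the variable sets of the $9k$ terms. This family contains $\emptyset$, has at most $2^{9k}$ members, and does not depend on $x$. Define

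$$X_1=\max_{V\in\mathcal V}\Big|\log\frac{p'(x_V)}{q(x_V)}\Big|,\qquad f=\sum_{V\in\mathcal V}\frac{p'(x_V)}{q(x_V)},\qquad g=\sum_{V\in\mathcal V}\frac{q(x_V)}{p'(x_V)}.$$

Since $f,g\ge1$, we have $X_1\le\log f+\log g$. For fixed sets $Q_o,Q^*_o$, Jensen's inequality gives

$$\mathbb E_\nu\log f=\mathrm{TC}_\nu(Q)+\mathbb E_\nu\log\frac{f\,q(x_B)}{\nu(x_B)}\le\mathrm{TC}_\nu(Q)+\log\mathbb E_qf\le\mathrm{TC}_\nu(Q)+9k.$$

The bound $p'\ge2^{-L}\nu$ gives $\mathbb E_\nu g\le2^{L+9k}$, and hence $\mathbb E_\nu\log g\le L+9k$. Averaging over the sets,

$$\mathbb EX_1\le\Delta+L+18k.\tag{4}$$

**Equalising the groups.** Define

$$\alpha_j=-\log\nu(x_{B'_j}),\qquad\beta_j=-\log\nu(x_{B''_j}),\qquad\zeta_j=-\log\nu(x_{B_j}).$$

Let $\bar\alpha,\bar\beta,\bar\zeta$ be their averages over $j\in[N']$, and put $\iota=\bar\alpha+\bar\beta-\bar\zeta$. Assumption 1 says that $\mathbb E\iota\ge I$.

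Each of $\alpha_j,\beta_j,\zeta_j$ exceeds $D+u$ with probability at most $2^{-u}$. Its root mean square is therefore at most $D+3\le3D$.

Given $x$, the sum of $\alpha_j$ over a uniform $R$-subset has mean $R\bar\alpha$. Its variance is at most $R$ times the average of $\alpha_j^2$. Averaging over $x$, its expected absolute deviation from $R\bar\alpha$ is at most $3D\sqrt R$. The same holds for $\beta$ and $\zeta$.

Let $X_2$ be the total, over all $o$, of four absolute deviations: those of $\alpha$, $\beta$ and $\zeta$ on $Q_o$, and that of $\alpha$ on $Q^*_o$. Then

$$\mathbb EX_2\le36kD\sqrt R.\tag{5}$$

**The loss of a certificate.** Under $p'$, the event $\psi_\omega$ is $w_V=x_V$ for some $V\in\mathcal V$. Since $q$ factorises over blocks, $-\log q(x_V)$ is a sum over occurrences. Up to the deviations counted in $X_2$, the contributions are as follows.

| Occurrence | Contribution |
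|---|---|
| not selected | $R\bar\alpha$ |
| selected and true | $R\bar\zeta$ |
| selected and false | $R\bar\alpha+R\bar\beta=R\bar\zeta+R\iota$ |

Exactly $k$ occurrences are selected. Put $X=X_1+X_2$ and $t_0=-\log p(\rho)+2kR\bar\alpha+kR\bar\zeta$. For every instance and every certificate simultaneously,

$$\big|\mathcal L_{\psi_\omega}(p)-t_0-e(\omega)R\iota\big|\le X.\tag{6}$$

By (4), (5) and assumption 3,

$$\mathbb E[\eta kR\iota-2X-5k]\ge28kD\sqrt R-41k\ge k.$$

Fix an outcome with $\eta kR\iota-2X-5k\ge k$. In particular, $\iota>0$.

If $F$ is satisfiable, (6) gives $\mathcal L_{\psi_F}(p)\le t_0+X$. If $F$ is far, (6) and a union bound over the fewer than $2^{5k}$ certificates give

$$\mathcal L_{\psi_F}(p)\ge t_0+\eta kR\iota-X-5k\ge t_0+X+k.$$

This is an embedding with threshold $t_0+X$ and margin $k$. ∎

### B.2 Refining a box

Fix a set $E$ of worlds. For a box $\rho$ with $p(E\cap\rho)>0$, call $p(E\cap\rho)$ its *mass* and $p(E\mid\rho)$ its *purity*. Write $\nu_\rho=p(\cdot\mid E\cap\rho)$. If the purity is at least $2^{-L}$, then $p(\cdot\mid\rho)\ge2^{-L}\nu_\rho$.

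We say that a quantity *loses $u$ bits* if it is multiplied by a factor of at least $2^{-u}$.

**Lemma B.2.** *Partition $\rho$ into boxes. Suppose that the cell containing a sample of $\nu_\rho$ has entropy at most $S$, and let $f\ge0$ be a function of that cell. Then there is a cell $\rho'$ with $f(\rho')\le4\,\mathbb Ef$ such that passing from $\rho$ to $\rho'$ loses $4S$ bits of mass and 2 bits of purity.*

*Proof.* Draw the cell according to $\nu_\rho$. By Markov's inequality, each of the events $f(\rho')>4\,\mathbb Ef$ and $-\log\nu_\rho(\rho')>4S$ has probability at most $1/4$. Moreover,

$$\nu_\rho(\rho')=p(\rho'\mid\rho)\,\frac{p(E\mid\rho')}{p(E\mid\rho)}.$$

So the cells whose purity is less than a quarter of that of $\rho$ also have total probability at most $1/4$. Some cell avoids all three events. ∎

### B.3 Finding an implicant of large mass

Set

$$\delta=\frac{\varepsilon}{16dD},\quad\theta=\Big(\frac{\varepsilon}{128\kappa}\Big)^2,\quad I=\frac{\theta^d}{2d},\quad s=\Big\lceil\frac{300D}{\eta I}\Big\rceil,\quad\gamma=\frac{\varepsilon\delta}{768\kappa Ds^3}.$$

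Then $\gamma\ge\eta^3(\varepsilon/\kappa)^{O(d)}$. Also set $k=\lceil\gamma n\rceil$, $R=s^2$, $M=6kR$ and $N=\lceil\delta n\rceil$. Since $n\ge1/\gamma$, we have $k\le2\gamma n$. Therefore

$$k\le\frac{\varepsilon n}{4},\qquad sM\le\frac{\varepsilon N}{64\kappa D}\le\frac N2.\tag{7}$$

**Lemma B.3.** *Suppose that $p$ does not embed $\mathrm{Gap}(k)$ with margin $k$. Let $\varphi$ have width $d$, and let $E\subseteq\mathcal W_\varphi$ have $p(E)\ge2^{-k}$. Then some implicant $\rho$ has $p(E\cap\rho)\ge2^{-\varepsilon n}$.*

*Proof.* We start with $\rho=\Sigma^n$ and repeatedly shrink the box $\rho=\prod_iA_i$, keeping its mass positive.

The *residual clauses* are obtained by dropping every clause with a literal that is true throughout $\rho$, and deleting every literal that is false throughout $\rho$. All worlds of $E\cap\rho$ satisfy the residual clauses, so none of them is empty. When no residual clause remains, $\rho$ is an implicant and we stop. Until then, we take one of two steps.

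**Step I: there are no $N$ residual clauses on disjoint variables.** Take a maximal family of residual clauses on disjoint variables. It has at most $\delta n$ members. Partition $\rho$ by the values of their variables, and apply Lemma B.2 with $f=0$. This loses $4D\delta n$ bits of mass and 2 bits of purity.

By maximality, every residual clause disappears or loses a literal. Step I therefore occurs at most $d$ times.

**Step II: there are $N$ residual clauses on disjoint variables.** We claim that we can decrease $\sum_i|A_i|$ by at least $N/4$, while losing $\varepsilon N/(8\kappa)$ bits of mass and 4 bits of purity.

We prove this inductively along the process. Since $\sum_i|A_i|\le\kappa n$, at most $4\kappa n/N\le4\kappa/\delta$ such steps can be completed. Even after one further application of Lemma B.2, the purity is thus at least $2^{-L}$, where

$$L=k+16\kappa/\delta+2d+2\le k+2s\le3sk.\tag{8}$$

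*Pinning.* Let the blocks be the variable sets of the $N$ clauses, and put them in uniformly random order. Let $h_i$ be the expected entropy, under $\nu_\rho$, of block $i+1$ given the first $i$ blocks. By symmetry, and because conditioning reduces entropy, $D\ge h_0\ge h_1\ge\dots\ge0$. Hence some $u\in\{0,\dots,s-1\}$ has $h_{uM}-h_{(u+1)M}\le D/s$.

Let $P$ be the set of the first $uM$ blocks, and let $Q$ be the set of the next $M$. By the chain rule, the expected total correlation of $Q$, conditional on the values of the blocks in $P$, is

$$\sum_{i=0}^{M-1}(h_{uM}-h_{uM+i})\le MD/s.$$

Fix a set $P$ for which this bound holds. Partition $\rho$ by the values of the variables in its blocks, and apply Lemma B.2 with $f(\rho')=\mathbb E_Q\mathrm{TC}_{\nu_{\rho'}}(Q)$. By (7), the resulting box $\rho'$ loses $4DsM\le\varepsilon N/(16\kappa)$ bits of mass.

Put $\nu=\nu_{\rho'}$. At least $N/2\ge M$ blocks remain outside $P$. A uniform set $Q$ of $M$ of them satisfies

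$$\mathbb E\,\mathrm{TC}_\nu(Q)\le\Delta:=4MD/s=24kDs.$$

*Most clauses have a nearly certain literal.* Call a remaining clause *settled* if one of its literals is false with $\nu$-probability less than $\theta$.

An unsettled clause is violated with probability 0 under $\nu$. It is violated with probability at least $\theta^d$ under the product of the one-variable marginals of $\nu$. On its block, the divergence of $\nu$ from that product is therefore at least $-\log(1-\theta^d)\ge\theta^d$. By the chain rule, some variable of the block has mutual information at least $\theta^d/d$ with the rest of the block.

Suppose that at least half of the remaining clauses were unsettled. Split their blocks in this way, and split the other blocks arbitrarily. The average mutual information is then at least $I$. By (8) and the choice of $s$,

$$2\Delta+2L+100kD\sqrt R\le48kDs+6ks+100kDs\le300kDs\le\eta kRI.$$

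Lemma B.1, applied with the box $\rho'$, would give an embedding with margin $k$. This contradicts our assumption. So at least $N/4$ clauses are settled.

*Deciding those literals.* Choose a nearly certain literal in each settled clause, and partition $\rho'$ by the truth values of these literals. The cells are boxes. The binary entropy of $\theta$ is at most $2\sqrt\theta$, so the cell has entropy at most $2N\sqrt\theta$. Applying Lemma B.2 with $f=0$ loses $8N\sqrt\theta=\varepsilon N/(16\kappa)$ bits of mass.

The chosen literals lie on distinct variables. They were undecided on $\rho'$, because the pinning changed only the blocks in $P$. Deciding them therefore decreases $\sum_i|A_i|$ by at least $N/4$. Together, the two refinements establish the claim for Step II.

**The total loss.** The initial mass is at least $2^{-k}$. At termination,

$$-\log p(E\cap\rho)\le k+d\cdot4D\delta n+\frac{4\kappa n}{N}\cdot\frac{\varepsilon N}{8\kappa}\le\frac{\varepsilon n}4+\frac{\varepsilon n}4+\frac{\varepsilon n}2=\varepsilon n.\qquad∎$$

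*Proof of Theorem 4.4.* Suppose that the first alternative fails, and let $\varphi$ have width $d$. Start with $E=\mathcal W_\varphi$. While $p(E)\ge2^{-k}$, apply Lemma B.3 and remove the resulting implicant from $E$. Each round removes probability at least $2^{-\varepsilon n}$, so there are at most $2^{\varepsilon n}$ rounds. The remaining set has probability less than $2^{-k}\le2^{-\gamma n}$. ∎
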